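# Optimal Localization of Unknown Forced Inputs in Polynomial Time: A Reduction to Static Sparse Recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** At most $s$ of the $m$ inputs of a linear dynamical system carry unknown waveforms, and the active inputs must be identified from noisy outputs without knowledge of the initial state. We determine when this can be done in polynomial time, and how reliably. First, efficient localization is equivalent, by reductions in both directions, to efficient stable sparse recovery for the frequency response matrix at every single frequency. No incoherence condition is involved. Second, we find the exact minimax error exponent at every input power. It is the value of a log-determinant program. Third, when the static decoder has a bounded condition number, as it does under restricted isometry, a polynomial-time estimator attains this exponent from a polynomial horizon onward. The results allow process noise, input-to-output delays, and invariant zeros off the unit circle.

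## I. Introduction

A faulty controller or a cyclic load can inject a persistent disturbance into a power grid. To disconnect the responsible devices, the operator must find them among $m$ candidates using $p\ll m$ sensors. Neither the injected waveforms nor the state at the start of the record is known.

Anguluri, Sankar and Kosut [1] formulated this task as group-sparse recovery, with the aim of learning what measurement-based methods can and cannot achieve. They showed that a group LASSO finds the sources under a mutual incoherence condition. This is a sufficient condition for one estimator. For a fixed stable system and $N$ samples, it gives an error probability exponentially small in $N$ only if the peak input amplitudes grow like $\sqrt N$. The required number of sensors and a sharper treatment of process noise were left open.

Two questions underlie that work. For which systems can $s$ sources be localized without searching through roughly $m^s$ candidate sets? How small can the error probability be made, with or without such a search?

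*Paper Contributions:*

1. We prove that localization is computationally equivalent to static sparse recovery at every frequency. Any stable decoder for the $p\times m$ frequency response yields a localizer that works even for sources far below the noise level (Theorem 3). Conversely, any localizer yields such a decoder (Theorem 4).
2. We prove that the minimax error probability for sources of mean power at least $P$ is $e^{-NE(P)+o(N)}$, with $E(P)$ given by a convex program in the frequency domain (Theorem 6). A positive exponent requires $2s$ sensors, and generically $2s$ suffice.
3. We attain $E(P)$ itself in polynomial time (Theorem 8). The degree of the polynomial depends only on the condition number of the static decoder, and not on the number of sources.

*Related Literature:* Pasqualetti, Dörfler and Bullo [2] related noise-free identifiability to invariant zeros and proved that identification is NP-hard in general. Poe, Mallada and Vidal [3] characterized noise-free $\ell_1$ recovery of sparse inputs; see also the survey [4]. Sun [5] treats the identifiability of one sinusoidal source, and Anguluri [6] the detection of one impulsive fault. Heckel and Bölcskei [7] give sufficient conditions for joint sparse recovery with varying matrices. To our knowledge, the equivalence, the exponent and its efficient attainment are new.

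Several ingredients are known. Compressing many measurement vectors before sparse decoding appears in [8], [9], and singular value shrinkage is studied in [10]. Our pairwise tests are quadratic detectors of the kind introduced by Juditsky and Nemirovski [11] and applied to dynamical systems by Cao et al. [12], whose near-optimality result concerns affine detectors. Weak signals of unknown shape are the subject of [13]. Our lower bound uses a classical change of measure [14].

*Mathematical Notation:* We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, $M^*$ for the conjugate transpose, and $M^+$ for the pseudoinverse. The matrix $M_S$ consists of the columns of $M$ indexed by $S$. We set $\langle f\rangle=\pi^{-1}\int_0^\pi f(\omega)\,d\omega$. The unitary Fourier transform is $\hat z_l=N^{-1/2}\sum_k z[k]e^{-\mathrm i\omega_lk}$, where $\omega_l=2\pi l/N$ and indices are taken modulo $N$. Running times count arithmetic operations, with Gaussian sampling and eigendecomposition regarded as polynomial-time steps.

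## II. Problem Setup and Preliminaries

### A. Linear dynamics with sparse forcing

For $k=0,\dots,N-1$, consider

$$x[k+1]=Ax[k]+Bu[k]+w[k],\qquad y[k]=Cx[k]+v[k],\tag{1}$$

where $x[k]\in\mathbb R^n$, $u[k]\in\mathbb R^m$ and $y[k]\in\mathbb R^p$. The noises are independent, white and Gaussian, with covariances $Q\succeq0$ and $R\succ0$. All matrices are known, and $x[0]$ is arbitrary and unknown.

**Assumption 1.** The Kalman filter Riccati equation has a stabilizing solution $\Sigma\succeq0$. That is, with $R_e=C\Sigma C^{\mathsf T}+R$ and $L=A\Sigma C^{\mathsf T}R_e^{-1}$, we have $\Sigma=A\Sigma A^{\mathsf T}+Q-LR_eL^{\mathsf T}$, and $F=A-LC$ has spectral radius $\varrho<1$.

This holds if $(A,C)$ is detectable and $(A,Q^{1/2})$ has no uncontrollable mode on the unit circle [15]. In particular, it holds for every stable $A$.

Fix $1\le s\le m/2$. Let $u_j\in\mathbb R^N$ be the waveform of input $j$, and let $S=\{j:u_j\ne0\}$. Denote by $\mathcal U(a)$ the inputs with $|S|\le s$ and $|u_j[k]|\le a$ for all $j,k$. Call source $j$ *strong* if $\|u_j\|^2\ge NP$. An estimate $\hat S$ *misjudges* $j$ if it includes $j$ while $u_j=0$, or omits $j$ while $j$ is strong.

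Let $\mathcal U(a,P)\subset\mathcal U(a)$ be the inputs whose active sources are all strong. The minimax error, over all possibly randomized estimators, is

$$e_N(a,P)=\inf_{\hat S}\ \sup_{x[0],\;u\in\mathcal U(a,P)}\mathbb P[\hat S\ne S].$$

Some limit on the peak is needed, since otherwise all the energy could be placed in $u[N-1]$, which is never observed.

### B. Frequency response and static decoders

Put $\tilde C=R_e^{-1/2}C$, and define the whitened frequency response

$$H(\omega)=\tilde C(e^{\mathrm i\omega}I-F)^{-1}B=[h_1(\omega),\dots,h_m(\omega)].$$

If $A$ is stable, $Q=0$ and $R=\sigma^2I$, this is the ordinary transfer matrix divided by $\sigma$. We use the constants

$$\beta=\max_{\omega,j}\|h_j(\omega)\|,\qquad \gamma=\min_{\omega}\min_{\|v\|=1,\ \|v\|_0\le2s}\|H(\omega)v\|,\qquad \ell=\sum_{k\ge1}k\|\tilde CF^{k-1}B\|.$$

We exclude the trivial case $H\equiv0$. Note that $\ell$ bounds both the norm and the Lipschitz constant of $H$.

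The settling time $k_0$ is the least positive integer such that every free response $(\tilde CF^kx)_{k\ge0}$ has at most a quarter of its energy at times $k\ge k_0$. Appendix B shows that $k_0=O\big(\frac n{1-\varrho}\log\frac{2n}{1-\varrho}\big)$. Finally, put $\zeta=\ell a\sqrt{sk_0}$.

**Definition 1. (Static decoder)** A *$K$-decoder* is a family of maps $\Delta_\omega:\mathbb C^p\to\mathbb C^m$ such that

$$\|\Delta_\omega(H(\omega)v+e)-v\|\le K\|e\|\tag{2}$$

for all $\omega$, all $s$-sparse $v\in\mathbb C^m$ and all $e\in\mathbb C^p$. Its *condition number* is $\kappa=\beta K$.

Applying (2) at the midpoint of $Hv$ and $Hv'$ gives $\gamma\ge1/K$, so $\kappa\ge1$. Exhaustive least squares always achieves $K=2/\gamma$. The issue is whether a fast decoder exists.

For example, suppose that a fixed multiple of $H(\omega)$ has restricted isometry constant $\delta_{13s}\le1/7$ at every frequency. After $12s$ steps of orthogonal matching pursuit (OMP), the residual is at most an absolute constant times $\|e\|$ [16, Thm. 6.25]. The estimation error is $13s$-sparse, so $\kappa$ is bounded by an absolute constant.

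## III. The Unknown Initial State and a Periodic Model

Run the filter $\hat x[k+1]=A\hat x[k]+L(y[k]-C\hat x[k])$ from $\hat x[0]=0$, and put $\tilde y[k]=R_e^{-1/2}(y[k]-C\hat x[k])$. The map $y\mapsto\tilde y$ is invertible. Let $\mathcal H$ be the real block circulant matrix that multiplies $\hat u_l$ by $H(\omega_l)$. Throughout, $\xi$ denotes a standard Gaussian vector in $\mathbb R^{pN}$.

**Lemma 2. (Periodic model)**

(a) From $y$ and independent randomness, one can compute in polynomial time a vector distributed as

$$z=\mathcal Hu+b+\xi,\tag{3}$$

where $b$ depends only on $u$, and $\|b\|\le3\zeta$ for $u\in\mathcal U(a)$.

(b) For each $u$, there is a distribution of $x[0]$ under which $\tilde y=\mathcal Hu+\xi$. For each input $u[k]=\operatorname{Re}(ve^{\mathrm i\omega k})$, there is one under which $\tilde y[k]=\operatorname{Re}(H(\omega)ve^{\mathrm i\omega k})+\xi[k]$.

The Toeplitz and circulant models differ by a free response, which the unknown initial state absorbs. The remaining term $b$ is bounded independently of $N$. This is why delays and zeros off the unit circle need no special treatment. All proofs are in the Appendix.

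## IV. Complexity and Reliability of Location Recovery

### A. Localization is equivalent to static decoding

Given a $K$-decoder, put

$$\rho=\frac P{K^2},\qquad\tau=\min\Big\{1,\frac\rho{16}\Big\},\qquad q=\Big\lceil\frac{160\,\zeta}{\sqrt\rho}\Big\rceil,\qquad N_0=\max\Big\{q^2,\frac{2^{13}p^2q}{\rho\tau}\Big\}.$$

**Algorithm 1.**

1. Split $\{0,\dots,N-1\}$ into $q$ consecutive bands whose sizes $N_\nu$ differ by at most one. Let $Z_\nu\in\mathbb C^{p\times N_\nu}$ have as columns the $\hat z_l$ of band $\nu$.
2. Compute the $p\times p$ matrices
$$Y_\nu=f_\nu(Z_\nu Z_\nu^*-N_\nu I),\qquad f_\nu(t)=\frac{t_+}{\sqrt{t_++\tau N_\nu}},\qquad t_+=\max\{t,0\}.$$
3. Apply the decoder at the first frequency of band $\nu$ to each column of $Y_\nu$. Collect all outputs as the columns of $\hat V\in\mathbb C^{m\times pq}$.
4. Return the indices of the rows of $\hat V$ with norm at least $\sqrt{NP}/4$.

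**Theorem 3. (From a decoder to a localizer)** Let $N\ge N_0$. For every $x[0]$, every $u\in\mathcal U(a)$ and every integer $r\ge1$,

$$\mathbb P[\text{Algorithm 1 misjudges at least }r\text{ indices}]\le\exp\Big(-\frac{rN\rho\tau}{1024}\Big).\tag{4}$$

Step 2 is what allows weak sources. Decoding each Fourier coefficient separately guarantees only an error energy of order $K^2pN$, which is useless for small $P$. In contrast, if $a^2/P$ is fixed, then so is $q$, and Theorem 3 applies as $P\to0$ once $NP^2$ exceeds a constant. Algorithm 1 thus reaches amplitudes of order $N^{-1/4}$, the classical limit for merely detecting a signal of unknown shape [13].

The proof uses (2) only for vectors supported on the true set $S$. When $\gamma>0$, it therefore covers the frequency-domain condition $\max_{j\notin S}\|H_S^+h_j\|\le\alpha/s$, $\alpha<1$, of [1]. Indeed, by Tropp's argument [17], OMP then selects from $S$ while the signal part of its residual exceeds $\chi_0\|e\|$, where $\chi_0=2\beta\sqrt s/((1-\alpha)\gamma)$. So $s$ steps give $K=(2+\chi_0)/\gamma$.

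**Theorem 4. (From a localizer to a decoder)** Let $\gamma>0$ and $a\ge\sqrt{32P}\,\beta s/\gamma$. Suppose that, for all $x[0]$ and $u\in\mathcal U(a)$, an estimator with horizon $N$ misjudges some index with probability at most $e^{-NE_0}\le(6s)^{-4}$. Then a randomized procedure, using at most $2s$ calls to the estimator and polynomially many other operations, satisfies (2) with

$$K=\big(3+4\beta s\sqrt{P/E_0}\big)/\gamma$$

with probability at least $2/3$, for every $\omega$, $v$ and $e$.

**Corollary 5. (Equivalence)** Consider a family of systems in which $\ell$, $k_0$ and $1/\gamma$ are bounded by a polynomial in $n+m+p$. For randomized algorithms, the following are equivalent.

(i) Some algorithm, given $a,P,\delta$, misjudges no index with probability at least $1-\delta$ on $\mathcal U(a)$. Its horizon and running time are polynomial in $n+m+p$, $a$, $1/P$ and $\log(1/\delta)$.

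(ii) Some polynomial-time algorithm satisfies (2), with polynomially bounded $K$, with probability at least $2/3$ for every $\omega$, $v$ and $e$.

### B. The exact error exponent

Fix distinct sets $S_0,S_1$ of size at most $s$, and write $H_i=H_{S_i}$.

**Definition 2. (Certificate)** A *certificate* consists of numbers $t_0,t_1>0$ with sum one, diagonal matrices $\Lambda_i\succeq0$ of size $|S_i|$, and measurable $p\times p$ functions $W_i(\omega)\succ0$. The $W_i$ and their inverses are bounded, and almost everywhere on $[0,\pi]$,

$$t_0W_0+t_1W_1=I,\qquad H_i^*(I-W_i^{-1})H_i\succeq\Lambda_i\quad(i=0,1).\tag{5}$$

Its *value* is

$$\frac12\sum_{i=0}^1t_i\big(P\operatorname{tr}\Lambda_i+\langle\log\det W_i\rangle\big).\tag{6}$$

Let $E(S_0,S_1)$ be the supremum of (6), and let $E(P)$ be its minimum over all pairs.

This is a convex program in $(t_i,t_i\Lambda_i,t_iW_i)$. The objective is concave by the perspective construction, and the inequality in (5) is equivalent to $t_i\Omega_i\succeq0$, where

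$$\Omega_i=\begin{bmatrix}W_i&-H_i\\-H_i^*&H_i^*H_i-\Lambda_i\end{bmatrix}.\tag{7}$$

**Theorem 6. (Minimax exponent)** Let $a_N\to\infty$ with $a_N=o(\sqrt N)$. For every system satisfying Assumption 1 and every $P>0$,

$$\lim_{N\to\infty}-\frac1N\log e_N(a_N,P)=E(P).$$

**Proposition 7. (Zeros and sensors)**

(a) $\frac1{48}\min\{\gamma^2P,\gamma^4P^2\}\le E(P)\le\min\{\beta^2P/2,\ \beta^4P^2/4\}$.

(b) If $\gamma=0$, then $e_N(a_N,P)\ge1/2$ for all large $N$.

(c) We have $\gamma>0$ if and only if $\begin{bmatrix}\lambda I-A&-B_T\\C&0\end{bmatrix}$ has full column rank for all $|\lambda|=1$ and $|T|=2s$. This requires $p\ge2s$. If $p,n\ge2s$, it holds for Lebesgue-almost every $(A,B,C)$.

### C. Attaining the exponent in polynomial time

Fix $\varepsilon\in(0,1/2)$. The *grid program* is Definition 2 with the following changes:

- The functions $W_i$ become matrices $W_{i,l}$ at the $N$ frequencies $\omega_l$, with $W_{i,-l}=\overline{W_{i,l}}$, and $\langle\cdot\rangle$ becomes the average over $l$.
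- We require $t_i\ge\varepsilon/2$ and $t_iW_{i,l}\succeq(\varepsilon/2)I$.
- In (5), $\Lambda_i$ is replaced by $\Lambda_i-\delta_NI$, where $\delta_N=4\pi\ell^2/(\varepsilon N)$.

In the convex variables, the feasible set is polynomially bounded and the objective has a polynomial Lipschitz constant. Within the affine constraints, the set contains a ball of inverse-polynomial radius around $t_i=1/2$, $W_{i,l}=I$, $\Lambda_i=\delta_NI/2$. The ellipsoid method [18] therefore finds a feasible point within $1/N$ of the optimum in polynomial time.

To *compare* $S_0$ with $S_1$, use this point to compute the scores

$$\sigma_i=\frac12\Big(NP\operatorname{tr}\Lambda_i+\sum_l\big[\log\det W_{i,l}-\hat z_l^*(W_{i,l}-I)\hat z_l\big]\Big),\tag{8}$$

and discard the set with the larger score, breaking ties by a fixed rule.

**Algorithm 2.** Run Algorithm 1, and put $r=\lceil2^{12}\kappa^4\rceil$. List the sets of size at most $s$ that differ from its output in fewer than $r$ indices. Go through the list, comparing each set with the current survivor. Return the last survivor, or $\emptyset$ if the list is empty.

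**Theorem 8. (Efficient and optimal localization)** Algorithm 2 makes $pq$ decoder calls and at most $(m+1)^r$ comparisons. For every $N\ge N_0$, every $x[0]$ and every $u\in\mathcal U(a,P)$,

$$\mathbb P[\hat S\ne S]\le4(m+1)^s\exp\Big(-(1-2\varepsilon)NE(P)+\frac{11\zeta^2}{\varepsilon}\Big).\tag{9}$$

The finite-horizon form of (9) matters, because exhaustive search is itself polynomial in $N$ once $N\ge m^s$. By (9), the error is at most $e^{-(1-3\varepsilon)NE(P)}$ as soon as $N\ge N_0$ and

$$N\ge\frac{\log4+s\log(m+1)+11\zeta^2/\varepsilon}{\varepsilon E(P)}.$$

This horizon is polynomial by Proposition 7(a). For bounded $\kappa$ and a polynomial-time decoder, so is the running time. By Theorem 6, no estimator has a better exponent on $\mathcal U(a_N,P)$, whatever its cost.

## V. An Example

Take $p=2$ and compare $S_0=\{1\}$ with $S_1=\{2\}$. Suppose that $h_1$ and $h_2$ have common norm $g(\omega)>0$ and span lines at angle $\theta(\omega)\in(0,\pi/2]$. Up to phases and a unitary map, they equal $g\,(\cos\frac\theta2,\pm\sin\frac\theta2)^{\mathsf T}$.

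By concavity, we may average a certificate over complex conjugation and over the reflection that exchanges the sources. This gives $t_i=1/2$, $\Lambda_i=\lambda$, and matrices $W_i$ with unit diagonal and off-diagonal entries $\pm x(\omega)$. Hence

$$E(S_0,S_1)=\frac12\sup_{0\le\lambda<\lambda_*}\big\{P\lambda+\langle\log(1-x_\lambda^2)\rangle\big\},\qquad\lambda_*=\min_\omega g^2\sin^2\tfrac\theta2,$$

where $x_\lambda(\omega)$ is the least nonnegative root of $g^2x(\sin\theta-x)=\lambda(1-x^2)$. All frequencies contribute at finite power. As $P\to\infty$, we get $E(S_0,S_1)/P\to\lambda_*/2$, so only the worst frequency remains.

## VI. Conclusions

Forced inputs of unknown shape can be localized efficiently exactly when static sparse recovery is efficient at every frequency. If the static decoder is well conditioned, efficiency costs nothing in the error exponent.

The numerical constants are large and have not been optimized. The last stage of Algorithm 2, in particular, is a complexity statement rather than a practical method. Algorithm 1 alone is inexpensive and attains the optimal exponent up to a factor $O(\kappa^4)$. We have assumed known dynamics and noise covariances, and have not studied estimation of the waveforms.

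## VII. Appendix

### A. Standard facts

**(F1)** If $g$ is $c$-Lipschitz, then $\mathbb P[g(\xi)\ge\mathbb Eg(\xi)+t]\le e^{-t^2/(2c^2)}$ for $t\ge0$ [19, Thm. 5.6].

**(F2)** For $0<\varepsilon<1$ and any measurable set $\mathcal A$,

$$\mathbb P[\xi+b\in\mathcal A]\le\mathbb P[\xi\in\mathcal A]^{1-\varepsilon}\exp\Big(\frac{(1-\varepsilon)\|b\|^2}{2\varepsilon}\Big).$$

This is Hölder's inequality applied to the likelihood ratio. It also holds for events involving independent randomness.

**(F3)** If $g:\mathbb R\to\mathbb R$ is $c$-Lipschitz and $X,Y$ are Hermitian, then $\|g(X)-g(Y)\|_F\le c\|X-Y\|_F$. Indeed, in terms of eigenpairs, the squared left side is $\sum_{j,k}|g(\lambda_j)-g(\mu_k)|^2|x_j^*y_k|^2$.

**(F4)** A real-valued convex function on a Banach space that is bounded above on a ball has a continuous subgradient at every point [20, Ch. I].

### B. Proof of Lemma 2

Let $O$ and $J$ be the $N$-step observability and impulse response matrices of $(F,B,\tilde C)$. The state $x[0]$ enters $\tilde y$ only through the term $Ox[0]$. If $x[0]\sim\mathcal N(x_0,\Sigma)$ independently of the noises, the innovations are white [15], so

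$$\tilde y=Ox_0+Ju+\xi.$$

The choice $x_0=(I-F^N)^{-1}\sum_kF^{N-1-k}Bu[k]$ gives the $N$-periodic response, so that $Ox_0+Ju=\mathcal Hu$. For a sinusoid, choose $x_0=\operatorname{Re}((e^{\mathrm i\omega}I-F)^{-1}Bv)$. This proves (b).

Let $\Pi$ be the orthogonal projector onto the range of $O$. Put $z=(I-\Pi)\tilde y+\Pi\xi'$, with $\xi'$ an independent standard Gaussian vector. This does not depend on $x[0]$, so (b) gives (3) with $b=-\Pi\mathcal Hu$.

We claim that every unit vector $o$ in the range of $O$ satisfies $\sum_k\|o[k]\|\le3\sqrt{k_0}$. For $N<k_0$, this follows from Cauchy–Schwarz. Otherwise, the infinite free response extending $o$ has norm at most $2/\sqrt3$, and the norm of its tail at least halves every $k_0$ steps. Summing over blocks of length $k_0$ gives the bound $4\sqrt{k_0/3}$, and the claim follows. Since $\|(\mathcal Hu)[k]\|\le\ell a\sqrt s$, we obtain $\|b\|\le3\zeta$. ∎

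To bound $k_0$, remove the unobservable states and choose coordinates in which the observability Gramian is $I$. Then $\|F\|\le1$, and the energy from time $k$ onward is $\|F^kx\|^2$. The strictly triangular part of a Schur form of $F$ has Frobenius norm at most $\sqrt n$. Hence $\|F^k\|\le\sum_{j<n}\binom kj\varrho^{k-j}n^{j/2}$ for $k\ge n$, which gives the bound stated in Section II.

### C. Proofs for Section IV-A

**Proof of Theorem 3.** Let $H_\nu$ be the response at the first frequency of band $\nu$, and let $U_\nu$ have as columns the $\hat u_l$ of that band. By (3),

$$Z_\nu=G_\nu+\Xi_\nu,\qquad G_\nu=H_\nu U_\nu+E_\nu,$$

where $\Xi_\nu$ is the transformed noise and $E_\nu$ is deterministic. Frequencies within a band differ by at most $2\pi/q$, and $q\le\sqrt N$. Therefore

$$\eta:=\Big(\sum_\nu\|E_\nu\|_F^2\Big)^{1/2}\le\frac{2\pi\ell}q\|u\|+3\zeta\le\frac{10\zeta\sqrt N}q\le\frac{\sqrt{NP}}{16K}.\tag{10}$$

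*Step 1: a sparse target.* Put $Y_\nu^\circ=f_\nu(G_\nu G_\nu^*)$. Then $Y_\nu^\circ=G_\nu T_\nu$, where

$$T_\nu=G_\nu^*(G_\nu G_\nu^*+\tau N_\nu I)^{-1/2}$$

is a contraction. Let $V=[U_1T_1,\dots,U_qT_q]$. Its rows outside $S$ vanish. We show that its strong rows are large.

Define $T_\nu'=(I-T_\nu T_\nu^*)^{1/2}=\sqrt{\tau N_\nu}\,(G_\nu^*G_\nu+\tau N_\nu I)^{-1/2}$. Then $\|T_\nu'\|\le1$ and $\|G_\nu T_\nu'\|\le\sqrt{\tau N_\nu}$. By (2), $(H_\nu)_S$ has a left inverse of norm at most $K$. Apply it to $H_\nu U_\nu T_\nu'=G_\nu T_\nu'-E_\nu T_\nu'$. It follows that each row of $U_\nu T_\nu'$ has norm at most $K(\sqrt{\tau N_\nu}+\|E_\nu\|_F)$.

The squared norm of a row of $U_\nu$ is the sum of the squared norms of the same row in $U_\nu T_\nu$ and $U_\nu T_\nu'$. Summing over bands, the row of $V$ belonging to a strong source has norm at least

$$\sqrt{NP}-K(\sqrt{\tau N}+\eta)\ge\Big(1-\frac14-\frac1{16}\Big)\sqrt{NP}>\frac{\sqrt{NP}}2.$$

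Each misjudged index therefore contributes at least $NP/16$ to $\|\hat V-V\|_F^2$.

Let $\mathcal D=(\sum_\nu\|Y_\nu-Y_\nu^\circ\|_F^2)^{1/2}$. Applying (2) to the columns of $Y_\nu=H_\nu U_\nu T_\nu+E_\nu T_\nu+(Y_\nu-Y_\nu^\circ)$ gives

$$\|\hat V-V\|_F\le K(\eta+\mathcal D).\tag{11}$$

*Step 2: Lipschitz continuity.* The even function $\psi(x)=f_\nu(x^2-N_\nu)$ vanishes for $x^2\le N_\nu$. Elsewhere,

$$|\psi'(x)|\le\frac{2|x|}{\sqrt{x^2-(1-\tau)N_\nu}}\le\frac2{\sqrt\tau}.$$

The upper left block of $\psi\Big(\begin{bmatrix}0&Z\\Z^*&0\end{bmatrix}\Big)$ is $f_\nu(ZZ^*-N_\nu I)$. By (F3), any two matrices $Z,Z'$ of the same size satisfy

$$\|f_\nu(ZZ^*-N_\nu I)-f_\nu(Z'Z'^*-N_\nu I)\|_F\le\sqrt{8/\tau}\,\|Z-Z'\|_F.\tag{12}$$

The Fourier transform is an isometry, so $\mathcal D$ is a $\sqrt{8/\tau}$-Lipschitz function of $\xi$.

*Step 3: the mean of $\mathcal D$.* Let $\Pi_\nu$ project onto the range of $G_\nu^*$, which has dimension $d\le\min\{p,N_\nu\}$. Put $\Psi=\Xi_\nu(I-\Pi_\nu)\Xi_\nu^*$ and

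$$Z'=[\,G_\nu+\Xi_\nu\Pi_\nu,\ \Psi^{1/2}\,],\qquad Z''=[\,G_\nu,\ \sqrt{N_\nu}\,I\,].$$

Then $Z'Z'^*=Z_\nu Z_\nu^*$ and $Z''Z''^*=G_\nu G_\nu^*+N_\nu I$. Also, $\mathbb E\|\Xi_\nu\Pi_\nu\|_F^2=pd\le p^2$.

We can write $\Psi=\Xi\,\Pi'\,\Xi^{\mathsf T}$, where $\Xi$ is a real standard Gaussian $p\times N$ matrix and $\Pi'$ is a Hermitian projector of rank $N_\nu-d$. Thus $\mathbb E\Psi=(N_\nu-d)I$, and each entry of $\Psi$ has variance at most $2N_\nu$. Consequently,

$$\mathbb E\|\Psi^{1/2}-\sqrt{N_\nu}I\|_F^2\le\frac{\mathbb E\|\Psi-N_\nu I\|_F^2}{N_\nu}\le\frac{2p^2N_\nu+pd^2}{N_\nu}\le3p^2.$$

Applying (12) to $Z'$ and $Z''$ gives $\mathbb E\mathcal D^2\le32p^2q/\tau$. Since $N\ge N_0$, we get $K\,\mathbb E\mathcal D\le\sqrt{NP}/16$.

*Step 4: conclusion.* If $r$ indices are misjudged, then (10) and (11) give

$$\mathcal D-\mathbb E\mathcal D\ge\Big(\frac{\sqrt r}4-\frac18\Big)\sqrt{N\rho}\ge\frac{\sqrt{rN\rho}}8.$$

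Now (F1) yields (4). ∎

**Proof of Theorem 4.** Write $H=H(\omega)$, let $g=Hv+e$ be the data, and put $\chi=2+4\beta s\sqrt{P/E_0}$. Start from $T=\emptyset$ and perform the following round at most $s$ times.

Compute $g_T=(I-H_TH_T^+)g$, and stop if it is zero. Put $c=\sqrt{8P}\,\beta s/\|g_T\|$. Add fresh standard white noise to each of the sequences $\operatorname{Re}(cg_Te^{\mathrm i\omega k})$ and $\operatorname{Im}(cg_Te^{\mathrm i\omega k})$. Treat each as $\tilde y$, invert the filter, and call the estimator. Add both outputs to $T$, unless this would make $|T|>s$, in which case stop.

At the end, return the least squares fit $\hat v$ supported on $T$.

Consider a round in which $T\subseteq\operatorname{supp}v$ and $\|g_T\|>\chi\|e\|$. Then $g_T=Hv'+e'$, where $Hv'=(I-H_TH_T^+)Hv$ and $\|e'\|\le\|e\|$. Here $v'$ is supported in $\operatorname{supp}v$ and equals $v$ outside $T$. Since $\chi\ge2$,

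$$\gamma\|v'\|\le\|Hv'\|\le2\|g_T\|,\qquad\tfrac12\|g_T\|\le\|Hv'\|\le\beta s\max_{j\notin T}|v_j|.$$

Thus $\|cv'\|\le a$, and $|cv_j'|\ge\sqrt{2P}$ for some $j\notin T$. The real and imaginary parts of $cv'e^{\mathrm i\omega k}$ both lie in $\mathcal U(a)$, and $j$ is strong in at least one of them.

By Lemma 2(b), each simulated record is a valid record for the corresponding input, shifted by a vector of squared norm at most $Nc^2\|e\|^2\le NE_0/2$. By (F2) with $\varepsilon=1/2$, each call fails with probability at most $e^{-NE_0/4}\le1/(6s)$. If neither fails, $T$ grows and stays inside $\operatorname{supp}v$.

When $T=\operatorname{supp}v$, we have $\|g_T\|\le\|e\|$. So with probability at least $2/3$, the procedure reaches a set with $\|g_T\|\le\chi\|e\|$. Later rounds cannot increase the residual. Since $\hat v-v$ is $2s$-sparse, $\gamma\|\hat v-v\|\le(\chi+1)\|e\|$. ∎

**Proof of Corollary 5.** Both reductions remain valid when $\ell,k_0,\beta,1/\gamma$ are replaced by known upper bounds. Theorem 4, with $P=1$ and $\delta=(6s)^{-4}$, shows that (i) implies (ii).

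Given (ii), run the decoder $t$ times. Keep the $s$ largest entries of each output, which at most doubles its error, and select the result with the smallest residual. With probability at least $1-3^{-t}$, that residual is at most $(2\ell K+1)\|e\|$. Then (2) holds with constant $(2\ell K+2)/\gamma$. Theorem 3 and a union bound over the $pq$ calls give (i). ∎

### D. Duality and the pairwise test

Fix $S_0\ne S_1$. Consider integrable Hermitian functions $\Phi_i\succ0$ of size $p$ and $\Gamma_i\succeq0$ of size $p+|S_i|$ on $[0,\pi]$. Let $M_i$ and $X_i$ be the diagonal blocks of $\Gamma_i$, of sizes $p$ and $|S_i|$. Define the nonnegative convex costs

$$D_i=\Big\langle\operatorname{tr}\Phi_i-\log\det\Phi_i-p+\operatorname{tr}\big([I,-H_i]\,\Gamma_i\,[I,-H_i]^*\big)\Big\rangle.$$

Call these functions a *confusion* if

$$M_0+\Phi_0=M_1+\Phi_1\ \text{ a.e.},\qquad\langle X_i\rangle_{jj}\ge P\ \text{ for all }i,j.\tag{13}$$

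Let $D_*$ be the infimum of $\max\{D_0,D_1\}$ over all confusions. A confusion describes inputs and atypical noise that give the same output spectrum under both supports.

**Lemma 9.** We have $E(S_0,S_1)=D_*/2$. For each $\varepsilon\in(0,1)$, some certificate with $t_i\ge\varepsilon/2$ and $t_iW_i\succeq(\varepsilon/2)I$ has value at least $(1-\varepsilon)D_*/2$.

*Proof.* For $t_i\ge0$ with sum one, diagonal $\mu_i\succeq0$, and a bounded Hermitian function $\Theta$, put

$$\mathcal L=\sum_i\big[t_iD_i+\operatorname{tr}\mu_i(PI-\langle X_i\rangle)\big]+\big\langle\operatorname{tr}\Theta(M_0+\Phi_0-M_1-\Phi_1)\big\rangle.$$

If both $t_i>0$, substitute $W_0=I+\Theta/t_0$, $W_1=I-\Theta/t_1$ and $\Lambda_i=\mu_i/t_i$. With $\Omega_i$ as in (7),

$$\mathcal L=\sum_it_i\Big[P\operatorname{tr}\Lambda_i+\big\langle\operatorname{tr}W_i\Phi_i-\log\det\Phi_i-p+\operatorname{tr}\Omega_i\Gamma_i\big\rangle\Big].\tag{14}$$

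For a certificate, $\Omega_i\succeq0$ and $\operatorname{tr}W_i\Phi_i-\log\det\Phi_i-p\ge\log\det W_i$. So $\mathcal L$ is at least twice its value. For a confusion, $\mathcal L\le\max_iD_i$. Hence $E(S_0,S_1)\le D_*/2$.

For the reverse inequality, let $\Upsilon$ be an integrable Hermitian function, and let $d=(d_i)$ and $c=(c_{ij})$ be real vectors. Define $\varphi(\Upsilon,d,c)$ as the infimum of $\max_i(D_i-d_i)$ subject to

$$M_0+\Phi_0-M_1-\Phi_1=\Upsilon,\qquad\langle X_i\rangle_{jj}\ge P-c_{ij}.$$

This function is convex, is at least $-\|d\|$, and equals $D_*$ at the origin. It is bounded above on bounded sets. To see this, split $\Upsilon=\Upsilon_+-\Upsilon_-$ into positive and negative parts, and take $\Phi_0=I+\Upsilon_+$, $\Phi_1=I+\Upsilon_-$ and $\Gamma_i=\operatorname{diag}(0,(P+\|c\|)I)$.

By (F4) and the duality of $L^1$ with $L^\infty$, there are a bounded $\Theta$, numbers $t_i$ and diagonal matrices $\mu_i$ such that

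$$\varphi(\Upsilon,d,c)\ge D_*-\langle\operatorname{tr}\Theta\Upsilon\rangle-\sum_it_id_i-\sum_{i,j}(\mu_i)_{jj}c_{ij}.$$

Since $\varphi$ is nonincreasing in $d$ and $c$, we have $t_i\ge0$ and $\mu_i\succeq0$. Shifting both $d_i$ equally gives $t_0+t_1=1$.

Take any $(\Phi_i,\Gamma_i)$ of finite cost. Choose $d_i=D_i$, and choose $\Upsilon$ and $c$ so that the constraints hold with equality. Then $\varphi\le0$, which gives

$$\mathcal L\ge D_*\quad\text{for all }(\Phi_i,\Gamma_i)\text{ of finite cost}.\tag{15}$$

Letting $\Phi_i$ grow along bounded positive semidefinite functions shows that $t_0I+\Theta\succeq0$ and $t_1I-\Theta\succeq0$ almost everywhere.

Now replace $(t_i,\mu_i,\Theta)$ by $((1-\varepsilon)t_i+\varepsilon/2,\ (1-\varepsilon)\mu_i,\ (1-\varepsilon)\Theta)$. Since $D_i\ge0$, inequality (15) persists with $(1-\varepsilon)D_*$ on the right. The new multipliers satisfy $t_i\ge\varepsilon/2$ and $t_iW_i\succeq(\varepsilon/2)I$. As (14) is bounded below over all $\Gamma_i\succeq0$, we must have $\Omega_i\succeq0$ almost everywhere. So the multipliers form a certificate. Taking $\Gamma_i=0$ and $\Phi_i=W_i^{-1}$ shows that its value is at least $(1-\varepsilon)D_*/2$. ∎

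**Lemma 10.** If $u\in\mathcal U(a,P)$ has support $S_i$, the comparison (8) discards $S_i$ with probability at most

$$\exp\big(1-(1-2\varepsilon)NE(S_0,S_1)+11\zeta^2/\varepsilon\big).$$

*Proof.* Write $E=E(S_0,S_1)$. We first show that the grid program has value at least $(1-\varepsilon)E$. Extend the certificate of Lemma 9 to the circle by conjugation. For $0\le l\le N/2$, choose a point within $\pi/N$ of $\omega_l$ at which its constraints hold and $\sum_it_i\log\det W_i$ is at least its average over that arc. Use the matrices at this point as $W_{i,l}$, and their conjugates as $W_{i,-l}$.

Since $\|I-W_i^{-1}\|\le2/\varepsilon$, moving $H$ to $\omega_l$ changes the left side of the inequality in (5) by at most $2\ell\cdot(2/\varepsilon)\cdot\pi\ell/N=\delta_N$. At $l\in\{0,N/2\}$, the matrix $H(\omega_l)$ is real, and we replace $W_{i,l}$ by its real part. By convexity, this preserves feasibility and does not decrease the objective. The grid value is therefore at least $(1-\varepsilon)E$.

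For the computed feasible point, $\sum_it_i(W_{i,l}-I)=0$. Thus, for every $z$,

$$t_0\sigma_0+t_1\sigma_1\ge(1-\varepsilon)NE-1,$$

and the discarded set has a score at least this large.

Let $\mathcal W_i$ be the real symmetric block circulant matrix with Fourier blocks $W_{i,l}$. Suppose first that $b=0$. A Gaussian integral gives

$$\mathbb E\,e^{-\frac12z^{\mathsf T}(\mathcal W_i-I)z}=(\det\mathcal W_i)^{-1/2}\exp\Big(-\tfrac12(\mathcal Hu)^{\mathsf T}(I-\mathcal W_i^{-1})\mathcal Hu\Big).$$

By the grid constraints and Parseval's identity, the quadratic form on the right is at least $NP\operatorname{tr}\Lambda_i-\delta_N\|u\|^2$. Hence $\mathbb Ee^{\sigma_i}\le e^{2\pi\zeta^2/\varepsilon}$. Markov's inequality bounds the probability of discarding $S_i$ by $\exp(1-(1-\varepsilon)NE+2\pi\zeta^2/\varepsilon)$. Finally, apply (F2) with $\|b\|\le3\zeta$, and use $2\pi+9/2<11$. ∎

### E. Proofs for Sections IV-B and IV-C

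**Proof of Theorem 6.** *Achievability.* Run the sequence of comparisons over all sets of size at most $s$. The true set is returned if it would win against each of the at most $(m+1)^s$ others. Since $\zeta^2=o(N)$, Lemma 10 gives an exponent of at least $(1-2\varepsilon)E(P)$ for every $\varepsilon$.

*Converse.* Choose a pair attaining $E(P)$, and fix $\varepsilon>0$. By Lemma 9, there is a confusion with both $D_i<2E(P)+\varepsilon$. Average it over a fine uniform partition of $[0,\pi]$. This preserves (13). The part of the cost involving $\Phi_i$ does not increase, by Jensen's inequality, and the part involving $\Gamma_i$ converges as the partition is refined. Then add a small multiple of $I$ to $X_i$. We obtain step functions with

$$\langle X_i\rangle_{jj}>P,\qquad D_i<2E(P)+2\varepsilon.$$

By Lemma 2(b), it suffices to bound the error in the model $z=\mathcal Hu+\xi$. Let $\mathsf p_u$ be its density.

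Define laws $\mathbb Q_0$ and $\mathbb Q_1$ as follows. Under $\mathbb Q_i$, independently for $0<l<N/2$, draw a centered circular complex Gaussian vector $(g_l,\hat u_{l,S_i})$ with covariance $\Gamma_i(\omega_l)$. Given this vector, draw $\hat z_l\sim\mathcal{CN}(g_l,\Phi_i(\omega_l))$. At $l\in\{0,N/2\}$, put $\hat u_l=0$ and let $\hat z_l$ be real standard Gaussian. Set the inputs outside $S_i$ to zero, and extend by conjugate symmetry. By (13), $z$ has the same law under $\mathbb Q_0$ and $\mathbb Q_1$.

Let $\mathsf q_i(z\mid g,u)$ be the conditional density of $z$. Under $\mathbb Q_i$, the variable $\log(\mathsf q_i/\mathsf p_u)$ is a sum of independent terms with bounded variances. The mean of term $l$ is the integrand of $D_i$ at $\omega_l$. Hence, in probability,

$$\frac1N\log\frac{\mathsf q_i(z\mid g,u)}{\mathsf p_u(z)}\to\frac{D_i}2,\qquad\frac{\|u_j\|^2}N\to\langle X_i\rangle_{jj}>P\quad(j\in S_i).$$

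Let $u'$ be $u$ with its samples clipped to $[-a_N,a_N]$. Each $u_j[k]$ is centered Gaussian with uniformly bounded variance, so $\mathbb E\|u-u'\|^2=o(N)$. Also, $\mathbb E\|z-\mathcal Hu\|^2=O(N)$. Therefore $N^{-1}\log(\mathsf p_u(z)/\mathsf p_{u'}(z))\to0$ in probability.

With $\mathbb Q_i$-probability tending to one, it follows that $u'$ lies in $\mathcal U(a_N,P)$, has support $S_i$, and satisfies

$$\mathsf p_{u'}(z)\ge e^{-N(E(P)+\varepsilon)}\,\mathsf q_i(z\mid g,u).\tag{16}$$

Since $z$ has the same law in both cases, every estimator has $\mathbb Q_i[\hat S\ne S_i]\ge1/2$ for some $i$. Intersect this error event with the event just described. Integrate (16) over the intersection, first in $z$ and then over the law of $(g,u)$. This gives

$$e_N(a_N,P)\ge\big(\tfrac12-o(1)\big)e^{-N(E(P)+\varepsilon)}.$$

Let $\varepsilon\to0$. ∎

**Proof of Proposition 7.** (a) For the upper bound, take $S_0=\{1\}$ and $S_1=\emptyset$, and use the confusion

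$$\Gamma_0=P\begin{bmatrix}h_1\\1\end{bmatrix}\begin{bmatrix}h_1\\1\end{bmatrix}^*,\quad\Phi_0=I,\quad\Gamma_1=0,\quad\Phi_1=I+Ph_1h_1^*.$$

With $x=P\|h_1\|^2$, we have $D_0=0$ and $D_1=\langle x-\log(1+x)\rangle\le\langle\min\{x,x^2/2\}\rangle$. Apply Lemma 9.

For the lower bound, assume $\gamma>0$, and label the pair so that $k=|S_0\setminus S_1|\ge1$. Let $\Pi(\omega)$ project onto the orthogonal complement of the range of $H_{S_1}$ within the range of $H_{S_0\cup S_1}$. It has rank $k$, and

$$\Pi H_{S_1}=0,\qquad\|\Pi H_{S_0}v\|\ge\gamma\|v_{S_0\setminus S_1}\|.$$

For $0<\theta\le1/2$, take $t_i=1/2$, $W_0=I+\theta\Pi$, $W_1=I-\theta\Pi$ and $\Lambda_1=0$. Let $\Lambda_0$ have entries $\gamma^2\theta/(1+\theta)$ on $S_0\setminus S_1$ and zero elsewhere. This is a certificate with value

$$\frac k4\Big[\frac{\gamma^2P\theta}{1+\theta}+\log(1-\theta^2)\Big]\ge\frac k6(\gamma^2P\theta-2\theta^2).$$

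Choose $\theta=\min\{\gamma^2P/4,1/2\}$.

(b) If $\gamma=0$, then $H(\omega)v_0=H(\omega)v_1$ for some $\omega\in[0,\pi]$ and some $s$-sparse $v_0,v_1$ with disjoint supports, not both zero. They can be taken real if $\omega\in\{0,\pi\}$. For a large constant $c$ and all large $N$, the inputs $\operatorname{Re}(cv_ie^{\mathrm i\omega k})$ belong to $\mathcal U(a_N,P)$ and have different supports. By Lemma 2(b), they can produce the same law of $y$.

(c) Replacing $A$ by $F=A-LC$ is an invertible row operation on the displayed matrix. Since $\lambda I-F$ is invertible for $|\lambda|=1$, the rank condition says that $H_T(\omega)$ is injective for all $\omega$ and $|T|=2s$. This is the condition $\gamma>0$, and it forces $p\ge2s$.

For genericity, keep $2s$ sensors and fix $T$. The determinant is a real polynomial $\phi(\lambda)$ of degree at most $d=n-2s$, and its coefficient of $\lambda^d$ is $\det(CB_T)$. This settles the case $d=0$. For $d>0$, a root on the unit circle is also a root of $\lambda^d\phi(1/\lambda)$, so the resultant of these two polynomials vanishes. That resultant is a polynomial in $(A,B,C)$. It is nonzero when $A=0$ and $\det(CB_T)\ne0$, so its zero set has measure zero. ∎

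**Proof of Theorem 8.** The list has at most $(m+1)^r$ members. On $\mathcal U(a,P)$, the misjudged indices are exactly those in which an estimate differs from $S$. Since $\beta^2P=\kappa^2\rho$ and $\kappa\ge1$, Proposition 7(a) gives

$$\frac{r\rho\tau}{1024}\ge\min\Big\{4\kappa^4\rho,\frac{\kappa^4\rho^2}4\Big\}\ge E(P).$$

By Theorem 3, the true set is missing from the list with probability at most $e^{-NE(P)}$.

By Lemma 10, the probability that it would lose to some other set of size at most $s$ is at most

$$(m+1)^s\exp\big(1-(1-2\varepsilon)NE(P)+11\zeta^2/\varepsilon\big).$$

This union bound covers all such sets, so the dependence of the list on the data is harmless. Outside these two events, Algorithm 2 returns $S$. Adding the two bounds proves (9). ∎
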